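# Computing Lindahl Equilibria When Voters Roughly Agree on Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lindahl equilibrium divides a budget among public projects so that no group of voters can do better with its own share. Fain, Goel and Munagala computed one when utilities are additive across projects, all voters value a project by multiples of one function, and that function is non-satiating. Kroer and Peters later handled linear utilities with funding caps.

We show that neither a common shape nor non-satiation is needed. It is enough that the supporters of each project roughly agree on its *curvature* $-tf''(t)/f'(t)$. For additive concave utilities with efficiently computable marginals of polynomial size, we find an $\epsilon$-approximate equilibrium in time polynomial in the input size and $\log(1/\epsilon)$ under two conditions. The supporters of a project share its cap, if it has one, and the square roots of their average curvatures differ by at most $2$ on every range of funding. The curvatures themselves may be unbounded. We also allow sectors of projects that each voter aggregates by her own homogeneous function, provided the square roots within a sector stay in one interval of length $2$.

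The bound is sharp at every scale. For any rationals $r_1,r_2\ge0$ with $\sqrt{r_2}-\sqrt{r_1}>2$, admitting projects with these two curvatures makes the equilibrium PPAD-hard to compute to inverse-polynomial accuracy. Admitting such sectors does the same for the core.

## 1 Introduction

In participatory budgeting, residents decide how to spend public money on local projects. Every funded project is enjoyed by all, so fairness cannot be defined by comparing individual bundles. Fain, Goel and Munagala [4] proposed the core as the standard of fairness and reached it through the Lindahl equilibrium. They computed this equilibrium for one family of utilities and asked what happens for more general ones. We give an algorithm for a much larger family and show that its defining bound cannot be relaxed.

**Model of Fairness.** There are $n$ voters and $k$ projects. Voter $i$ is entitled to a rational share $B_i>0$ of the budget $B=\sum_iB_i$; the usual case is $B_i=B/n$. An *allocation* is a vector $x\in\mathbb R^k_+$ with $\|x\|_1\le B$. Voter $i$ has a concave, non-decreasing utility $U_i$.

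**Definition 1.1.** An allocation $x$ is in the **$\epsilon$-core** if there is no nonempty set $S$ of voters and $y\ge0$ such that $\|y\|_1\le(1-\epsilon)\sum_{i\in S}B_i$ and $U_i(y)>U_i(x)$ for all $i\in S$.

**High-level goals.** We address two questions, in Sections 2 and 3 respectively.

- Can an equilibrium be computed when projects saturate and voters value them by functions of different shapes?
- How different can the shapes be before the problem becomes hard?

### 1.1 Utility Functions

Utilities are *additive* if $U_i(x)=\sum_jf_{ij}(x_j)$, where each $f_{ij}:(0,\infty)\to\mathbb R$ is concave and non-decreasing. We define $f_{ij}(0)$ as a limit, which may be $-\infty$. Voter $i$ *supports* project $j$ if $f_{ij}$ is not constant. Throughout, $f'(t)$ is the left derivative and $f'(t+)$ is the right derivative.

The main theorem of [4] makes two assumptions. Utilities are *scalar separable*, meaning $f_{ij}=u_{ij}f_j$. They are also *non-satiating*, meaning that $tf_j'(t)$ increases from $0$. We replace both by one condition.

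**Concordant Projects.** For $0<s<t$ with $f'(t)>0$, the *average curvature* of $f$ is
$$r_f(s,t)=\frac{\ln\big(f'(s)/f'(t)\big)}{\ln(t/s)}\ \ge 0 .$$

**Definition 1.2.** Project $j$ is **concordant** if, at every $t>0$, the marginals $f'_{ij}(t)$ of its supporters are all zero or all positive, and in the latter case any two supporters $i,l$ satisfy
$$\Big|\sqrt{r_{f_{ij}}(s,t)}-\sqrt{r_{f_{lj}}(s,t)}\Big|\le2\qquad\text{for all }0<s<t. \tag{1}$$

If $f$ is twice continuously differentiable, then $r_f(s,t)$ is the mean of the *curvature* $-uf''(u)/f'(u)$ over $[s,t]$ with respect to $d\ln u$. By the triangle inequality in $L^2$, it then suffices to check (1) for the curvatures at each funding level.

**Some Examples.**

- All scalar separable utilities are concordant, for any concave non-decreasing $f_j$, because the left side of (1) is zero. This covers the non-satiating utilities of [4] and the capped linear utilities $u_{ij}\min(t,s_j)$ of [9]. It also covers $u_{ij}(1-e^{-t})$, which is in neither class.
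- A project may have a common cap, below which different voters value it as $t$, $\sqrt t$, $\ln(1+5t)$ and $t/(1+t)$.
- One project may have curvatures anywhere in $[0,4]$ while another has curvatures anywhere in $[9,25]$, and a voter may support both.
- A project with one supporter of curvature $0$ and another of curvature $5$ is not concordant.

**Concordant Sectors.** Projects of one kind, such as parks, may be substitutes or complements. A *sector* is a set $g$ of projects from which each of its supporters $i$ receives
$$V_{ig}(x_g)=f_{ig}\big(h_{ig}(x_g)\big).$$
Here $h_{ig}$ is nonzero, continuous, concave, non-decreasing and homogeneous of degree one, and $f_{ig}$ is concave and strictly increasing. Other voters have $V_{ig}=0$.

**Definition 1.3.** Sector $g$ is **concordant** if we are given a rational $\tau_g\ge0$ such that $\tau_g\le\sqrt{r_{f_{ig}}(s,t)}\le\tau_g+2$ for all supporters $i$ and all $0<s<t$. Utilities are **concordant** if the projects are partitioned into concordant stand-alone projects and concordant sectors, and
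$$U_i(x)=\sum_{j\text{ stand-alone}}f_{ij}(x_j)+\sum_{\text{sectors }g}V_{ig}(x_g).$$

A single sector with $f_{ig}(t)=t$ gives the concave utilities that are homogeneous of degree one.

**Access to Utilities.** For $x>0$, fix a supergradient $\nabla h_{ig}(x)$ and put $\nabla V_{ig}=f'_{ig}(h_{ig})\nabla h_{ig}$. Scale money so that $B=1$. We assume that marginals are efficiently computable and have polynomial size, in the following sense.

- **(A1)** At positive rational points, $f_{ij}'$ can be computed with relative error $2^{-q}$, and $\nabla V_{ig}$ with absolute error $2^{-q}$. The time is polynomial in $q$, the input size and the length of the point.
- **(A2)** Given a rational $\delta\in(0,1)$, we can compute in polynomial time a binary integer $K$ such that $[1/K,K]$ contains
  - every nonzero $f'_{ij}(t)$ with $t$ a multiple of $\delta$ in $[\delta,2]$, and
  - every $x\cdot\nabla V_{ig}(x)$ with $i$ a supporter of $g$ and $x\in[\delta,2]^g$.

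These assumptions hold, for example, for explicit piecewise-linear functions, logarithms, and powers with exponents written in unary.

### 1.2 Reaching the Core through the Lindahl Equilibrium

Equilibria can be irrational even for linear utilities [9], so we use an approximate version. The only slack is in the voters' optimality.

**Definition 1.4.** A vector $x\ge0$ and prices $p_1,\dots,p_n\in\mathbb R^k_+$ form an **$\epsilon$-Lindahl equilibrium** if

1. $\sum_ip_{ij}=1$ for every project $j$;
2. $p_i\cdot x\le B_i$ for every voter $i$; and
3. for every voter $i$, each $y\ge0$ with $U_i(y)>U_i(x)$ has $p_i\cdot y>(1-\epsilon)B_i$.

For $\epsilon=0$ this is Foley's equilibrium [6] as used in [4], after the prices of unfunded projects are raised to sum to one. Conditions 1 and 2 give $\|x\|_1\le B$. Summing Condition 3 over a coalition shows that $x$ is in the $\epsilon$-core.

### 1.3 Our Results

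In Section 2 we compute an $\epsilon$-Lindahl equilibrium for concordant utilities satisfying (A1) and (A2), in time polynomial in the input size and $\log(1/\epsilon)$ (Theorem 2.4). We give each voter a weight, fund each project according to weighted marginal utility, and record what each voter pays. The main step shows that these payments form a monotone operator in the *logarithms* of the weights. This holds project by project, so different projects can have unrelated curvatures.

In Section 3 we fix any rationals $r_1,r_2\ge 0$ with $\sqrt{r_2}-\sqrt{r_1}>2$. We show that the equilibrium is PPAD-hard to compute, to inverse-polynomial accuracy, for additive utilities in which each project has its curvatures in $\{0,1\}$ or in $\{r_1,r_2\}$ (Theorem 3.1). Projects of the first kind are concordant. Hence no further pair of rational curvatures can be admitted unless PPAD has polynomial-time algorithms. With sectors in place of projects, the same holds for the core (Theorem 3.3).

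### 1.4 Related Work

The closest work is that of Kroer and Peters [9], who compute Lindahl equilibria for capped linear utilities by a convex program. Aktaş and Kroer [1] study that program further. Our treatment of kinks, where all marginals are reduced by a common factor, follows the pricing of capped projects in [9]. Kroer and Peters also compute approximate *core* allocations for additive piecewise-linear concave utilities. For additive utilities our contribution is therefore the equilibrium; with sectors it concerns the core as well.

Homogeneous utilities are handled by Nash welfare maximization [4, 17], including under convex production costs [16]. Those works [16, 17] also prove convergence of dynamics for gross substitutes utilities, which we do not study. For general monotone concave utilities, Pyne and Verma [13] compute an $e/(e-1)$-approximate core. Under the PCP-for-PPAD conjecture, they prove constant-factor hardness for non-separable piecewise-linear utilities.

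Mityushin and Polterovich [10] showed that curvature at most $4$ implies the law of demand. Quah [14] weakened this to a bound on the variation of one consumer's risk aversion. Thus a monotone structure is classical when all curvatures lie in $[0,4]$ and there are no caps. Those conditions restrict each consumer separately, whereas ours compares different voters on one project.

Searching over welfare weights is due to Negishi [11], and our use of the ellipsoid method follows Nemirovski, Onn and Rothblum [12]. Deriving PPAD-hardness from one non-monotone gadget together with linear agents follows Chen, Paparas and Yannakakis [2]. Hajiaghayi and Mahdavi [8] prove curvature thresholds for Cournot games. Our step from equilibrium to core adapts the replication argument of Debreu and Scarf [3]; see [5] for a related equivalence with public goods.

### 1.5 Roadmap

Section 2 proves monotonicity and gives the algorithm. Section 3 proves hardness. Two numerical lemmas are in Appendix A.

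## 2 Concordant Utilities: Monotonicity and Computation

### 2.1 Monotonicity

Both projects and sectors rest on the following inequality.

**Lemma 2.1.** *Let $c,\tilde c,\pi,\tilde\pi>0$, and let $0\le\tau\le\sqrt r\le\tau+2$. Then*
$$(\tilde c\tilde\pi-c\pi)\Big(\ln\frac{\tilde\pi}{\pi}+r\ln\frac{\tilde c}{c}\Big)\ \ge\ (\tau+1)^2(\tilde c-c)(\tilde\pi-\pi).$$

*Proof.* Put $a=\ln(\tilde\pi/\pi)$, $L=\ln(\tilde c/c)$ and $\mu=(\tau+1)^2$. The hypothesis gives $(\sqrt r-1)^2\le\mu\le(\sqrt r+1)^2$, that is, $|1+r-\mu|\le2\sqrt r$. Hence
$$(a+L)(a+rL)-\mu aL=a^2+(1+r-\mu)aL+rL^2\ge0 .$$
Let $\omega(u)=\int_0^1e^{u\theta}\,d\theta$, so that $e^u-1=u\,\omega(u)$. Chebyshev's integral inequality gives $\omega(a+L)\ge\omega(a)\omega(L)$ when $aL\ge0$, and the reverse inequality when $aL\le0$. Therefore
$$(e^{a+L}-1)(a+rL)\ge\mu\,\omega(a+L)\,aL\ge\mu\,\omega(a)\omega(L)\,aL=\mu(e^a-1)(e^L-1).$$
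Multiply by $c\pi$. ∎

Fix $\delta\in(0,1)$ and a concordant project, whose index we drop. Given log-weights $\lambda\in\mathbb R^n$, let
$$\sigma(t)=\sum_ie^{\lambda_i}f_i'(t).$$
This function is non-increasing and left-continuous. The *funding* $x=X(\lambda)$ is the largest $t\ge\delta$ with $\sigma(t)\ge e^{\delta t}$, or $\delta$ if there is no such $t$. Here $e^{\delta t}$ is a small perturbation of the marginal cost $1$. The *prices* $\pi_i$ and *payments* $b_i$ are given by
$$S=\max\{\sigma(x),e^{\delta x}\},\qquad \pi_i(\lambda)=\frac{e^{\lambda_i}f_i'(x)}{S},\qquad b_i(\lambda)=x\,\pi_i(\lambda). \tag{2}$$
The prices sum to at most $1$, and to exactly $1$ if $x>\delta$.

**Lemma 2.2.** *For a concordant project and all $\lambda,\tilde\lambda$:*

1. *$e^{\delta x}\pi_i(\lambda)$ is a supergradient of $e^{\lambda_i}f_i$ at $x=X(\lambda)$;*
2. *$|X(\tilde\lambda)-X(\lambda)|\le\|\tilde\lambda-\lambda\|_\infty/\delta$;*
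3. *$\big(b(\tilde\lambda)-b(\lambda)\big)\cdot(\tilde\lambda-\lambda)\ge0$.*

*Proof.* We first show that kinks are proportional: there is $\kappa\in[0,1]$ with $f_i'(x+)=\kappa f_i'(x)$ for all $i$. If the marginals vanish at all $t>x$, take $\kappa=0$. Otherwise they are positive for $t$ slightly above $x$. By (1), the numbers $\sqrt{\ln(f_i'(x)/f_i'(t))}$ of the supporters then differ by at most $2\sqrt{\ln(t/x)}$. Letting $t\downarrow x$ proves the claim.

Since $\sigma(t)<e^{\delta t}$ for $t>x$, we have $\kappa\sigma(x)\le e^{\delta x}$. Thus
$$\kappa S\le e^{\delta x}\le S. \tag{3}$$
Multiplying by $\pi_i$ places $e^{\delta x}\pi_i$ between $e^{\lambda_i}f_i'(x+)$ and $e^{\lambda_i}f_i'(x)$. This is Part 1.

From now on, tildes mark quantities at $\tilde\lambda$. Let $d=\|\tilde\lambda-\lambda\|_\infty$ and $t=x-d/\delta$. If $t>\delta$, then $\ln\tilde\sigma(t)\ge\ln\sigma(x)-d\ge\delta t$, so $\tilde x\ge t$. If $t\le\delta$, then $\tilde x\ge t$ trivially. Part 2 follows by symmetry.

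For Part 3, assume $x\le\tilde x$. Only supporters contribute. We may assume their marginals at $\tilde x$ are positive, since otherwise $x=\tilde x=\delta$ and all payments vanish.

Suppose $x=\tilde x$. Then $\tilde\lambda_i-\lambda_i=\ln(\tilde\pi_i/\pi_i)+\ln(\tilde S/S)$, so the inner product equals
$$x\sum_i(\tilde\pi_i-\pi_i)\ln\frac{\tilde\pi_i}{\pi_i}+x\Big(\sum_i\tilde\pi_i-\sum_i\pi_i\Big)\ln\frac{\tilde S}{S}.$$
The first term is nonnegative. So is the second, because $\tilde S>S$ forces $\sum_i\tilde\pi_i=1$, and $S>\tilde S$ forces $\sum_i\pi_i=1$.

Suppose $x<\tilde x$. Then $\kappa>0$, and (2) gives
$$\tilde\lambda_i-\lambda_i=\ln\frac{\tilde\pi_i}{\pi_i}+\ln\frac{f_i'(x+)}{f_i'(\tilde x)}+\ln\frac{\tilde S}{\kappa S}=\ln\frac{\tilde\pi_i}{\pi_i}+(r_i+r_0)\ln\frac{\tilde x}{x}.$$
Here $r_i=\lim_{s\downarrow x}r_{f_i}(s,\tilde x)$, and $r_0$ does not depend on $i$. By (3), $\kappa S\le e^{\delta x}\le\tilde S$, so $r_0\ge0$.

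Adding a common nonnegative number brings square roots closer together. By (1), all $\sqrt{r_i+r_0}$ therefore lie in $[\tau,\tau+2]$ for some $\tau\ge0$. Summing Lemma 2.1 over the supporters gives
$$\sum_i(\tilde x\tilde\pi_i-x\pi_i)(\tilde\lambda_i-\lambda_i)\ge(\tau+1)^2(\tilde x-x)\Big(1-\sum_i\pi_i\Big)\ge0.\qquad∎$$

The number $\tau$ in this proof depends on the two funding levels. This is harmless because all voters consume the same level, and it is why kinks and caps are allowed. In a sector, voters consume different amounts $h_{ig}(x)$, so we use the fixed number $\tau_g$. Write $\mu_g=(\tau_g+1)^2\ge1$.

**Lemma 2.3.** *Let $g$ be a concordant sector and $x,\tilde x>0$. Put $p=e^{\lambda_i}\nabla V_{ig}(x)$ and $\tilde p=e^{\tilde\lambda_i}\nabla V_{ig}(\tilde x)$. Then*
$$(\tilde p\cdot\tilde x-p\cdot x)(\tilde\lambda_i-\lambda_i)\ge\mu_g\,(\tilde p-p)\cdot(\tilde x-x).$$

*Proof.* We may assume that $i$ is a supporter. Let $c=h_{ig}(x)$ and $\pi=e^{\lambda_i}f'_{ig}(c)$, and define $\tilde c,\tilde\pi$ likewise. Concavity and homogeneity of $h_{ig}$ give $p\cdot x=\pi c$ and $p\cdot\tilde x\ge\pi\tilde c$, and symmetrically for $\tilde p$. Hence
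$$(\tilde p-p)\cdot(\tilde x-x)\le(\tilde\pi-\pi)(\tilde c-c).$$
Moreover, $\tilde\lambda_i-\lambda_i=\ln(\tilde\pi/\pi)+r\ln(\tilde c/c)$, where $r$ is the average curvature of $f_{ig}$ between $c$ and $\tilde c$. If $c=\tilde c$, take $r=\tau_g^2$. Now apply Lemma 2.1. ∎

### 2.2 Efficient Computation

**Theorem 2.4.** *Let utilities be concordant and satisfy (A1) and (A2). For rational $\epsilon\in(0,1)$, a rational $\epsilon$-Lindahl equilibrium, and hence an allocation in the $\epsilon$-core, can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* Let $B=1$. Set
$$\delta=\frac{\epsilon\min_iB_i}{24k},\qquad w_i=(1-\epsilon/2)B_i.$$
Take $K$ from (A2), and an integer $A\ge2+\ln(K/\delta^2)$ with $A=O(\ln(K/\delta^2))$.

**The operator.** Let $Z$ be the box with a coordinate $\lambda_i\in[-A,A]$ for each voter, and a coordinate $x_j\in[\delta,2]$ for each project in a sector. A point $z\in Z$ determines a funding level and prices for every project. Stand-alone projects use (2), and a project $j\in g$ has prices $p_{ij}=e^{\lambda_i}\nabla_jV_{ig}(x_g)$. Define
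$$F_i(z)=p_i\cdot x+\frac{\delta}{K}e^{\lambda_i}-w_i,\qquad F_j(z)=\mu_g\Big(1+\delta x_j-\sum_ip_{ij}\Big)\quad(j\in g).$$
Add Lemma 2.2(3) over stand-alone projects and Lemma 2.3 over sectors and voters. What remains comes from the terms $\frac\delta Ke^{\lambda_i}$ and $\mu_g\delta x_j$, so
$$\big(F(\tilde z)-F(z)\big)\cdot(\tilde z-z)\ge\frac{\delta e^{-A}}{K}\,\|\tilde z-z\|_2^2 .$$

On $Z$, stand-alone funding is at most $(A+\ln(nK))/\delta$, and sector prices are at most $e^AK/\delta$. So $\|F\|$ has a bound of polynomial length. By (A1) and Lemma A.1, we can evaluate $F$ to any accuracy in polynomial time.

Lemma A.2 now yields, in polynomial time, points $z^1,\dots,z^T\in Z$ within distance $\delta^2$ of one another, and convex weights $\theta_t$, such that
$$\bar F\cdot(z^1-z)\le\delta^2\qquad\text{for all }z\in Z. \tag{4}$$
Here $\bar F=\sum_t\theta_tF(z^t)$. Let $\lambda^t,x^t,p^t$ be the data at $z^t$, and put
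$$\bar p=\sum_t\theta_tp^t,\qquad\bar b_i=\sum_t\theta_t\,p_i^t\cdot x^t,\qquad\bar\beta_i=\sum_t\theta_te^{\lambda_i^t}.$$
By Lemma 2.2(2), the vectors $x^t$ differ by at most $\delta$ in each coordinate. We can therefore compute a rational $\hat x$ with
$$x_j^t+\delta\le\hat x_j\le x_j^t+3\delta\qquad\text{for all }j,t.$$
This is the allocation we output.

**Budgets.** Suppose $\lambda_i\le2-A$, so that $e^{\lambda_i}\le\delta^2/K$. Voter $i$ then pays at most $x_je^{-\delta x_j}e^{\lambda_i}K\le\delta$ for a stand-alone project, and at most $\delta$ for a sector. Hence $F_i\le(k+1)\delta-w_i<0$. If instead $\lambda_i\ge A-2$, then $F_i\ge1/\delta-w_i>0$.

If $\lambda_i^1\le1-A$, it follows that $\bar F_i<0$. Otherwise we may lower $\lambda_i^1$ by $1$ in (4), which gives $\bar F_i\le\delta^2$. Arguing symmetrically at the upper end, we obtain
$$\Big|\bar b_i+\frac\delta K\bar\beta_i-w_i\Big|=|\bar F_i|\le\delta. \tag{5}$$
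In particular, $\bar b_i\le w_i+\delta$ and $\sum_i\bar b_i\le1$.

**Prices.** Let $P_j=\sum_i\bar p_{ij}$. Suppose $\hat x_j>5\delta$, so that every $x_j^t$ exceeds $2\delta$. If $j$ is stand-alone, then $P_j=1$. If $j$ is in a sector, lowering $x_j^1$ by $\delta$ in (4) gives $\bar F_j\le\delta$, so $P_j\ge1-\delta$. Since $P_j(\hat x_j-3\delta)\le\sum_i\bar b_i\le1$, we conclude that $\hat x_j\le3/2$ for all $j$.

For any $j$ in a sector, we may thus raise $x_j^1$ by $1/2$ in (4). This gives $\bar F_j\ge-2\delta^2$, so $P_j\le1+3\delta$. Stand-alone projects have $P_j\le1$.

It follows that $(1-4\delta)P_j\le1-\delta$ for all $j$. So we can compute rational prices $\hat p\ge(1-4\delta)\bar p$ with $\sum_i\hat p_{ij}=1$. This is Condition 1 of Definition 1.4.

The excess $\hat p_{ij}-(1-4\delta)\bar p_{ij}$ is at most $5\delta$ when $\hat x_j>5\delta$, and at most $1$ otherwise. In either case it costs voter $i$ at most $8\delta$. Hence
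$$\hat p_i\cdot\hat x\le\bar b_i+3k\delta+8k\delta\le w_i+12k\delta\le B_i,$$
which is Condition 2.

**Optimality.** Suppose $U_i(y)>U_i(\hat x)$. We first show that $\bar\beta_i\le2K$. If $i$ supports a sector, then $\bar\beta_i/K\le\bar b_i\le1$ by (A2).

Otherwise, since $\hat x$ does not maximize $U_i$, some stand-alone $j$ has $f'_{ij}(\hat x_j)>0$. Let $u$ be the multiple of $\delta$ in $(\hat x_j-\delta,\hat x_j]$. Then $f'_{ij}(u)\ge1/K$ by (A2). Also $u>x_j^t$, so the definition of funding gives $e^{\lambda_i^t}/K<e^{\delta u}\le2$ for all $t$.

Thus $\bar\beta_i\le2K$ in both cases, and (5) gives $\bar b_i\ge w_i-3\delta$.

By Lemma 2.2(1), the function $e^{\lambda_i^t}U_i$ has a supergradient $q^t$ at $x^t$ with $p_i^t\le q^t\le e^{2\delta}p_i^t$. Since $U_i(y)>U_i(\hat x)\ge U_i(x^t)$, we have $q^t\cdot y>q^t\cdot x^t$. Hence $p_i^t\cdot y\ge e^{-2\delta}p_i^t\cdot x^t$. Averaging over $t$ gives
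$$\hat p_i\cdot y\ge(1-4\delta)e^{-2\delta}\,\bar b_i\ge w_i-9\delta>(1-\epsilon)B_i.$$
This is Condition 3. ∎

### 2.3 Connection to Convex Programs

The following local calculation is not needed for the proofs. It explains the constant $2$, and why we use an operator where [4, 9] use an objective function.

Consider a smooth funded project without the perturbation. Let its supporters have curvatures $r_i$. Take means and variances with respect to the prices $\pi$, and assume $\bar r=\mathbb E[r]>0$. Implicit differentiation gives
$$\frac{\partial b_i}{\partial\lambda_l}=x\pi_i\Big(\mathbf 1[i=l]+\frac{(1-r_i)\pi_l}{\bar r}\Big).$$
This matrix is symmetric only when all $r_i$ are equal. So the payments are not a gradient once the curvatures differ.

The quadratic form of the matrix at a vector $v$ is
$$\frac{x}{\bar r}\Big(\bar r\operatorname{Var}(v)-\mathbb E[v]\operatorname{Cov}(r,v)+\mathbb E[v]^2\Big).$$
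It is nonnegative for all $v$ exactly when $\operatorname{Var}(r)\le4\bar r$. Over distributions on $[r_1,r_2]$, the supremum of $\operatorname{Var}(r)/\bar r$ is $(\sqrt{r_2}-\sqrt{r_1})^2$.

## 3 Discordant Utilities: Hardness of Equilibrium and Core

Fix rationals $0\le r_1<r_2$ with $\sqrt{r_2}-\sqrt{r_1}>2$. All constants in this section may depend on them. Let $\phi_r(t)=t^{1-r}/(1-r)$, with $\phi_1=\ln$. This function has constant curvature $r$.

### 3.1 Hardness of the Lindahl Equilibrium

**Theorem 3.1.** *It is PPAD-hard to compute an $\epsilon$-Lindahl equilibrium with $1/\epsilon$ given in unary. This holds for equal budgets and additive utilities in which every voter supports at most three projects, every nonconstant $f_{ij}$ has constant curvature, and the curvatures of each project lie in $\{0,1\}$ or in $\{r_1,r_2\}$.*

**The source problem.** Rubinstein [15] proved that, for some constant $\epsilon_0>0$, it is PPAD-hard to find an $\epsilon_0$-approximate Nash equilibrium of a polymatrix game of degree three with two actions per player and payoffs in $[0,1]$.

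Let player $a\in\{1,\dots,N\}$ use her first action with probability $(1+z_a)/2$. The payoff difference between her actions is an affine function of her neighbors' variables. Multiply these functions by a large constant $C_0$ and round their coefficients to integers, obtaining $Mz+m$. The matrix $M$ has zero diagonal and at most three nonzero entries in each row and column. All entries of $M$ and $m$ are $O(1)$.

It is PPAD-hard to find $z\in[-1,1]^N$ with
$$(Mz+m)\cdot(z'-z)\le1\qquad\text{for all }z'\in[-1,1]^N. \tag{6}$$
Indeed, varying one coordinate shows that each player's regret at such a point is $O(1/C_0)$. Multiplying $M$ and $m$ by a further positive integer constant preserves hardness.

**Units.** Every voter has budget $1$. We measure project $j$ in units that cost $c_j>0$, so its prices must sum to $c_j$. A change of units does not affect curvature. As in [4], a voter with smooth utility $U$ demands a bundle $x>0$ at the *marginal prices* $\nabla U(x)/(x\cdot\nabla U(x))$.

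**The amplifier.** A distribution $(\pi_1,\pi_2)$ on $\{r_1,r_2\}$ with mean $\bar r>0$ has
$$\operatorname{Var}(r)/\bar r=r_1+r_2-\bar r-r_1r_2/\bar r .$$
This tends to $(\sqrt{r_2}-\sqrt{r_1})^2>4$ as $\bar r\downarrow\sqrt{r_1r_2}$. So we can fix rational $\pi_1,\pi_2>0$ with $\operatorname{Var}(r)>4\bar r$. Put $v_i=(r_i+\bar r)/2$, and fix a rational $\gamma>0$ so small that
$$G:=\tfrac14\operatorname{Var}(r)-\bar r-\gamma\sum_i\pi_iv_i^2>0.$$
Define $L_1,L_2$ by $\gamma L_i=r_i-1-(1+\gamma)v_i$.

An *amplifier of size $d$* has a *hub* project $t$, which costs $d$ per unit, and is attached to two other projects $y_1,y_2$. For $i=1,2$, it has $(1+\gamma)\pi_id$ voters with utility $\phi_{r_i}(t)+\gamma y_i$. Their marginal prices for the hub sum to its cost exactly when
$$\sum_i\frac{(1+\gamma)\pi_i}{t+\gamma y_it^{r_i}}=1. \tag{7}$$
The left side has negative derivative in $t$. Near $y=(1,1)$, Equation (7) therefore has a unique solution $t(y)$, which is smooth and has $t(1,1)=1$. At this solution, the voters' marginal prices for $y_i$ sum to $d\,\Phi_i(y)$, where
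$$\Phi_i=\gamma\pi_i\beta_i,\qquad\beta_i=\frac{1+\gamma}{t^{1-r_i}+\gamma y_i}.$$

Differentiate along $y=(1+uL_1,1+uL_2)$ at $u=0$. We have $\dot\beta_i=-\big((1-r_i)\dot t+\gamma L_i\big)/(1+\gamma)$. Equation (7) reads $\sum_i\pi_i\beta_it^{-r_i}=1$, so $\sum_i\pi_i(\dot\beta_i-r_i\dot t)=0$. The unique solution is $\dot t=1$ and $\dot\beta_i=v_i$. Since $\sum_i\pi_iv_i\gamma L_i=G$, we obtain
$$\sum_iL_i\big(\Phi_i(1+uL_1,1+uL_2)-\Phi_i(1,1)\big)=Gu+O(u^2). \tag{8}$$
Thus moving the allocation in the direction $(L_1,L_2)$ *raises* what these voters will pay for a further move.

**The instance.** Let $\eta=1/(CN)$ for a large integer constant $C$. Let $W=N\eta^{-6}$, $L_+=1$ and $L_-=-1$. Each player $a$ has two *switch* projects $s_a^+,s_a^-$, and four *port* projects $y_{a\ell}$ for $\ell\in\{1,2,+,-\}$. A point $z$ is encoded by
$$s_a^\pm=(1\pm z_a)/2,\qquad y_{a\ell}=1+\eta L_\ell z_a. \tag{9}$$
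There are three kinds of voters.

- **Anchors.** For each $a$, consider the five linear forms
$$s_a^++s_a^-,\qquad\tfrac12\big(y_{a\ell}+(1-\eta L_\ell)s_a^++(1+\eta L_\ell)s_a^-\big).$$
Each such form $\Lambda$ is the utility of $W$ voters. All the forms equal $1$ at the points (9).
- **Couplers.** For each $M_{ab}\ne0$, there are $4|M_{ab}|$ voters with utility $\ln y_{a+}+y_{b\ell}$, where $\ell$ is the sign opposite to that of $M_{ab}$.
- **Amplifiers.** Let $D_a=\sum_b(2|M_{ab}|+|M_{ba}|)$. If $D_a>0$, attach an amplifier of size $d_a=D_a/G$, with its own hub $t_a$, to $y_{a1}$ and $y_{a2}$.

We scale $M$ and $m$ beforehand by a constant so that all these numbers of voters are integers. Couplers and amplifier voters are called *light*. There are $O(N)$ of them.

The cost vector is $c=W\sum_\Lambda\Lambda+c^0$, where we identify a form with its coefficient vector. The vector $c^0\ge0$ is defined as follows.

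- On the hub $t_a$, it is $d_a$.
- On the switch $s_a^\pm$, it is $\eta^2(|m_a|\mp m_a)$.
- On a port, it is the sum of the light voters' marginal prices when all ports and hubs equal $1$.

Let $n$ be the number of voters, and let $\epsilon=\eta^6/n$. Both $n$ and $1/\epsilon$ are polynomial in $N$, and the instance has the form stated in the theorem. Theorem 3.1 now follows from the next lemma. Its hypothesis is slightly weaker than Definition 1.4, for use in Section 3.2.

**Lemma 3.2.** *Suppose $x\ge0$ and prices $q_i\ge0$ satisfy*
$$\sum_iq_i=c,\qquad q_i\cdot x\le1+\epsilon,\qquad U_i(x')>U_i(x)\ \Rightarrow\ q_i\cdot x'\ge1-\epsilon \tag{10}$$
*for all voters $i$ and all $x'\ge0$. Then the point $z_a=(s_a^+-s_a^-)/(s_a^++s_a^-)$ read from $x$ satisfies (6).*

*Proof.* Let $P$ be the sum of the light voters' price vectors. Let $x'$ be any bundle at which all the forms equal $1$.

An anchor with form $\Lambda$ strictly prefers $\alpha x'$ to $x$ for every $\alpha>\Lambda(x)$. So $\Lambda(x)>0$, and her price for $x'$ is at least $(1-\epsilon)/\Lambda(x)$. Expanding $(\sum_iq_i-c)\cdot(x'-x)=0$ gives
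$$W\sum_\Lambda\Big[\frac{1-\epsilon}{\Lambda(x)}+\Lambda(x)-2-\epsilon\Big]+(P-c^0)\cdot(x'-x)\le0. \tag{11}$$
Each bracket is at least $-3\epsilon$ by the AM–GM inequality. Hence
$$(P-c^0)\cdot(x'-x)\le3n\epsilon=3\eta^6. \tag{12}$$

*Step 1: $x$ is close to an encoding.* Let $x'$ encode $0$, with all hubs at $0$. The last term of (11) is at least $-P\cdot x-c^0\cdot x'\ge-O(N)$. So every bracket is at most $O(N/W)=O(\eta^6)$. This gives $(\Lambda(x)-1)^2\le O(\eta^6)(1+\Lambda(x))$, and thus $\Lambda(x)=1+O(\eta^3)$. Consequently, the switches and ports of $x$ are within $O(\eta^3)$ of the encoding (9) of $z$.

*Step 2: hubs lie between positive constants.* Restrict $x$ to the projects that a voter supports, and increase each of them slightly. She strictly prefers the result. So she pays at least $1-\epsilon$ for these projects, and at most $2\epsilon$ for all the others. Adding the payments for a hub gives
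$$d_at_a\le(1+\gamma)(1+\epsilon)d_a+2n\epsilon,$$
so $t_a=O(1)$.

Among the amplifier's voters of curvature $r_2$, some voter has hub price at most $1/\pi_2$. The bundle consisting of $\pi_2/2$ units of the hub costs her at most $1/2$. Therefore $\phi_{r_2}(t_a)+\gamma y_{a2}\ge\phi_{r_2}(\pi_2/2)$. Since $r_2>1$, we have $\phi_{r_2}(0)=-\infty$, and so $t_a=\Omega(1)$.

*Step 3: light voters pay nearly marginal prices.* Restrict all vectors to the two projects of a light voter. Let $q$ be her prices and $q^*$ her marginal prices at $x$. The direction $d=e_j-q_j^*x$ is orthogonal to $\nabla U(x)$.

By Steps 1 and 2, her two coordinates lie in a fixed compact subset of $(0,\infty)$. Taylor's theorem then shows that, for a large constant $C_1$, she strictly prefers both bundles $(1+C_1\epsilon)x\pm\sqrt\epsilon\,d$ to $x$. By (10), $|q\cdot d|=O(\sqrt\epsilon)$. Since $|q\cdot x-1|\le\epsilon$, this gives $q_j=q_j^*+O(\eta^3)$.

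By Step 2, the non-supporters of a port or hub contribute $O(n\epsilon)=O(\eta^6)$ to its price. So (7) holds up to $O(\eta^3)$, and $t_a=t(y_{a1},y_{a2})+O(\eta^3)$. The amplifier's total price for $y_{ai}$ is therefore $d_a\Phi_i(y_{a1},y_{a2})+O(\eta^3)$.

*Step 4: linearization.* Let $R_a=\sum_\ell L_\ell(P-c^0)_{y_{a\ell}}$. Up to $O(\eta^2)$, a coupler for $M_{ab}$ has prices
$$\frac12-\frac{\eta z_a}{2}-\frac{\eta L_\ell z_b}{4}\quad\text{for }y_{a+},\qquad\frac12-\frac{\eta L_\ell z_b}{4}\quad\text{for }y_{b\ell}.$$
To first order, these $4|M_{ab}|$ voters add $\eta(M_{ab}z_b-2|M_{ab}|z_a)$ to $R_a$, and $-\eta|M_{ab}|z_b$ to $R_b$. By (8), the amplifier adds $\eta D_az_a$ to $R_a$, which cancels the diagonal terms. Hence
$$R_a=\eta(Mz)_a+O(\eta^2).$$

Now let $x'$ encode an arbitrary $z'$ and agree with $x$ on the hubs. We evaluate the left side of (12).

- The ports of $a$ contribute $\eta R_a(z_a'-z_a)+O(\eta^3)$.
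- On the switches of $a$, the term $-c^0$ contributes $\eta^2m_a(z'_a-z_a)+O(\eta^3)$.
- On all switches together, $P$ contributes at least $-2n\epsilon$, because light voters support no switch.

Dividing by $\eta^2$ gives $(Mz+m)\cdot(z'-z)\le O(N\eta)$. This is at most $1$ when $C$ is large. ∎

### 3.2 Hardness of the Core

**Theorem 3.3.** *It is PPAD-hard to compute an allocation in the $\epsilon$-core with $1/\epsilon$ given in unary. This holds for equal budgets and projects partitioned into sectors, where every $h_{ig}$ is linear, every $f_{ig}$ has constant curvature, and the curvatures of each sector lie in $\{0,1\}$ or in $\{r_1,r_2\}$.*

*Proof.* Start from the instance of Section 3.1, with its $n$ and $\epsilon$. Group identical voters into types, and let type $i$ have $n_i$ voters. Each project is supported by at most seven types. Put $\theta=\epsilon/(3n)$ and $R=2n/\theta^2$.

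Replace each type $i$ by $R$ *clubs*, each with $n_i$ voters of budget $1$. Replace each project $j$ by a sector. This sector has one copy of $j$, costing $c_j$ per unit, for every choice of one club from each supporting type. A copy *serves* the chosen clubs. A club's level of $j$ is the sum of the copies that serve it, and its members apply $U_i$ to these levels. The new instance has polynomial size and the stated form.

Take an allocation in its $\theta$-core. Let $\bar x_j$ be the total amount of the copies of $j$, divided by $R$. Then $c\cdot\bar x\le n$. On the projects that a type supports, the average bundle of its clubs is $\bar x$. We show that $x=(1+\theta)\bar x$ satisfies (10) for some prices. Lemma 3.2 then completes the proof.

The set $Y_i=\{y\ge0:U_i(y)>U_i(x)\}$ is nonempty and convex. Call a club of type $i$ *poor* if its bundle is not in $Y_i$. Suppose a fraction $1/(1+\theta)$ or more of these clubs were not poor. Their average bundle would lie in $Y_i$ and be at most $x$, which is impossible. So each type has at least $\theta R/2=n/\theta$ poor clubs.

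We claim that, for all nonzero $\alpha\ge0$ and all $y^i\in Y_i$,
$$\sum_jc_j\max_i\alpha_iy_j^i>(1-2\theta)\sum_i\alpha_in_i. \tag{13}$$
Suppose not, and scale $\alpha$ so that $\max_i\alpha_i=n/\theta$. Form a coalition from $\lfloor\alpha_i\rfloor$ poor clubs of each type $i$. Its number of voters is at least $\sum_i\alpha_in_i-n\ge(1-\theta)\sum_i\alpha_in_i$.

For each $j$, take an interval of length $\max_i\alpha_iy_j^i$. For each supporting type $i$, give each of its clubs in the coalition a separate piece of length $y_j^i$, and assign the rest to any club of that type. Every point of the interval now names a copy of $j$. Fund each copy by the total length of the points that name it.

Every club in the coalition then receives at least $y^i$ on the projects it supports, so all members strictly gain. The cost is the left side of (13). It is at most $(1-\theta)^2\sum_i\alpha_in_i$, and hence at most $1-\theta$ times the coalition's budget. This contradicts membership in the $\theta$-core and proves (13).

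Now consider the set of tuples $(\alpha_iy^i)_i$ with $\alpha\ge0$, $\sum_i\alpha_in_i=1$ and $y^i\in Y_i$. This set is convex. By (13), it misses the ball of radius $1-2\theta$ in the norm $\|(u^i)_i\|=\sum_jc_j\max_i|u_j^i|$. A separating functional of dual norm one gives vectors $p_i$ with
$$\sum_i|p_{ij}|\le c_j\ \text{ for all }j,\qquad p_i\cdot y\ge(1-2\theta)n_i\ \text{ for all }y\in Y_i.$$
Increasing entries preserves the second inequality. We may therefore assume that $p_i\ge0$ and $\sum_ip_i=c$.

Since $x$ is in the closure of every $Y_i$, we have $p_i\cdot x\ge(1-2\theta)n_i$. These payments sum to at most $(1+\theta)n$. Hence $p_i\cdot x\le n_i+3\theta n\le(1+\epsilon)n_i$. Giving each voter of type $i$ the prices $p_i/n_i$ establishes (10). ∎

## 4 Conclusion

For additive utilities, the non-satiation assumption of [4] can be dropped, and scalar separability can be weakened to a bound on disagreement about curvature. That bound cannot be relaxed for any pair of rational curvatures unless PPAD has polynomial-time algorithms. With sectors, the same bound governs the core.

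Two questions remain. Our hardness results need inverse-polynomial accuracy, so what is the best achievable approximation when the square roots differ by a given constant larger than $2$? And does a simple adjustment of voter weights converge quickly for all concordant utilities?

## Appendix A: Numerical Lemmas

**Lemma A.1.** *In the setting of Theorem 2.4, let $\lambda\in[-A,A]^n$ be rational. The funding and prices (2) of a concordant project can be computed to $q$ bits in time polynomial in $q$, $\log(1/\delta)$, the length of $\lambda$ and the input size.*

*Proof.* Let $H=A+\ln(nK)$, so that $\sigma\le e^H$ on $[\delta,\infty)$ and $X\le H/\delta$. The function $\ln\sigma(t)-\delta t$ decreases at rate at least $\delta$. Evaluating it with error at most $\delta\zeta$ therefore certifies either $X\ge t-\zeta$ or $X\le t+\zeta$.

For any $\zeta\in(0,\delta)$, bisection thus finds a rational $s$ with $\delta\le s\le X\le s+\zeta$. We evaluate the price formula in (2) with $s$ in place of $x$. If $s=X$, this gives the correct prices.

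Otherwise $X>\delta$, and at both points $t\in\{s,X\}$ the formula equals $e^{\lambda_i}f_i'(t)/\sigma(t)$. For each supporter, let $E_i=\ln(f_i'(s)/f_i'(X))$, and let $L=\ln(X/s)\le\zeta/\delta\le1$. Since $\sigma(s)/\sigma(X)\le e^H$, we have $\min_iE_i\le H$. By (1),
$$\max_iE_i\le\Big(\sqrt{\min_iE_i}+2\sqrt L\Big)^2\le\min_iE_i+8\sqrt{HL}.$$
So the prices at $s$ and at $X$ agree within a factor $\exp\big(8\sqrt{H\zeta/\delta}\big)$. It suffices to take $\zeta=\delta\,2^{-2q-10}/H$ or smaller, and to evaluate the formula using (A1). ∎

**Lemma A.2.** *Let $Z\subset\mathbb R^d$ be a full-dimensional rational box. Let $F:Z\to\mathbb R^d$ be computable to any accuracy in polynomial time at rational points. Suppose we are given rationals $\Gamma,\nu,\rho>0$ such that, on $Z$,*
$$\|F\|_2\le\Gamma,\qquad\big(F(\tilde z)-F(z)\big)\cdot(\tilde z-z)\ge\nu\|\tilde z-z\|_2^2 .$$
*In time polynomial in the encoding lengths of $Z,\Gamma,\nu,\rho$, we can find points $z^t\in Z$ within distance $\rho$ of one another, and convex weights $\theta_t$, such that $\sum_t\theta_tF(z^t)\cdot(z^1-z)\le\rho$ for all $z\in Z$.*

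*Proof.* Let $\Delta\ge1$ bound the diameter of $Z$, and let $\zeta\in(0,1)$ be small. Run the central-cut ellipsoid method with its standard rounding [7, Chapter 3], starting from a ball that contains $Z$.

If the current center is outside $Z$, cut along a violated face. At a center $z^t\in Z$, compute an estimate $\tilde F^t$ of $F(z^t)$ with error at most $\zeta/\Delta$. Then cut with $\tilde F^t\cdot(z^t-z)\ge0$, or stop if $\tilde F^t=0$.

Suppose some $z\in Z$ satisfies $\tilde F^t\cdot(z^t-z)\ge\zeta$ for all $t$. Then all points of $Z$ within distance $\zeta/(\Gamma+1)$ of $z$ survive every cut. After polynomially many steps, the volume of the ellipsoid is too small for this. By the minimax theorem, a linear program then finds convex weights with $\sum_t\theta_t\tilde F^t\cdot(z^t-z)\le\zeta$ for all $z\in Z$. Hence
$$\sum_t\theta_tF(z^t)\cdot(z^t-z)\le2\zeta\qquad\text{for all }z\in Z. \tag{14}$$

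Take $z=\bar z:=\sum_t\theta_tz^t$ in (14), and subtract $\sum_t\theta_tF(\bar z)\cdot(z^t-\bar z)=0$. Strong monotonicity gives
$$\sum_t\theta_t\|z^t-\bar z\|_2^2\le2\zeta/\nu=:\xi^3 .$$
So the points farther than $\xi$ from $\bar z$ have total weight at most $\xi$. Discard them, and give their weight to a remaining point, which we call $z^1$.

The remaining points are within $2\xi$ of one another. By (14), the new weights satisfy
$$\sum_t\theta_tF(z^t)\cdot(z^1-z)\le2\zeta+\Gamma\xi(2+3\Delta)\qquad\text{for all }z\in Z.$$
A rational $\xi<1$ of polynomial length, with $\zeta=\nu\xi^3/2$, makes both bounds at most $\rho$. ∎
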